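\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\setenumerate{label=\textup{(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ue}{\mathscr{U}_{\varepsilon}(\rho)}
\newcommand{\Nset}{N_{\mathrm{set}}}
\newcommand{\Nsol}{N_{\mathrm{sol}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Sample Sizes for Approximate Feasibility under Convex Conic Constraints in Infinite Dimensions}
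\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiersbach and Milz study almost sure conic constraints that depend on the decision through a compact operator $B$. For Lipschitz constraints, they bound the sample size needed for approximate feasibility by the metric entropy of the image $X$ of the admissible set. We determine, for each fixed $B$ and admissible set, how far this bound can be lowered when the constraint is convex.

The worst-case sample size is of order $\varepsilon^{-1}\ln(\cM/\delta)$. Here $\varepsilon$ is the violation probability, $1-\delta$ is the confidence, and $\cM$ is the largest number of points of $X$ each of which is farther than the normalized tolerance from the convex hull of the others. The upper and lower bounds agree up to absolute constant factors in value and in tolerance. If $X$ is infinite dimensional, the lower bound holds already for the optimal solutions of problems with linear inequalities and a random right-hand side.

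If $B$ maps into a superreflexive space and $X$ is not a segment, we prove that $\ln\cM$ is equivalent to the metric entropy for small tolerances. The entropy bound is therefore optimal, up to constant factors in value and in tolerance, for every such operator. Using the recent counterexample to entropy duality, we construct an operator between reflexive spaces for which it is not.
\end{abstract}

\section{Introduction}
A constraint that must hold for almost every value of a random parameter is usually imposed on a finite sample only. One then wants to know how many samples make large violations rare. For convex programs in $\R^n$, the answer is governed by $n$ \cite{Calafiore2005,Campi2008}. In infinite dimensions, Geiersbach and Milz \cite{GM} obtain a finite sample size from the compactness of a linear operator $B$ through which the decision enters the constraint. This paper determines how far their sample size can be lowered. Two instances of the answer follow. In both, the confidence level is fixed and the constraint is a convex, $1$-Lipschitz function of $Bu$. We ask that violations larger than $\rho$ have probability at most $\varepsilon$.

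\begin{example}[Exponentially decaying singular values]\label{ex:diagonal}
Let $u$ range over the unit ball of $\ell^2$, and let $Bu=(\mathrm e^{-j}u_j)_{j\geq1}$. Only about $\ln(1/\rho)$ coordinates can change the constraint by more than $\rho$. The finite-dimensional theory thus suggests that about $\varepsilon^{-1}\ln(1/\rho)$ samples suffice for optimal solutions. In fact, the worst-case order is $\varepsilon^{-1}\ln^2(1/\rho)$, even with a linear objective and linear inequalities.
\end{example}

\begin{example}[Distributed controls]\label{ex:control}
Let $u\in L^2(D)$ satisfy $|u|\leq1$, where $D\subset\R^d$ is a bounded Lipschitz domain, and let $B$ be the embedding into $H^{-1}(D)$. The worst-case order is $\varepsilon^{-1}\rho^{-d}$. No bound with an exponent independent of $d$ is possible, although the problem is convex and both spaces are Hilbert spaces.
\end{example}

The general problem of \cite{GM} is
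\begin{equation}\label{eq:P}
\min_{u\in U}\ \mathbb E[\mathscr J(Bu,\xi)]+\psi(u)\quad\text{s.t.}\quad\mathscr G(Bu,\xi)\in K\quad\text{for $\pP$-a.e.\ }\xi\in\Xi,
\end{equation}
where $B\colon U\to W$ and $K$ is a closed convex cone in a Banach space $R$. Given independent $\xi^1,\xi^2,\dots$ with law $\pP$, its sample average approximation (SAA) is
\begin{equation}\label{eq:SAA}
\min_{u\in\dom\psi}\ \frac1N\sum_{i=1}^N\mathscr J(Bu,\xi^i)+\psi(u)\quad\text{s.t.}\quad\mathscr G(Bu,\xi^i)\in K,\quad i=1,\dots,N.
\end{equation}
With $\ball_R$ the closed unit ball of $R$, let
\[
X\coloneqq B(\dom\psi),\qquad
\Ue\coloneqq\{u\in\dom\psi\mid\pP(\mathscr G(Bu,\xi)\in K+\rho\ball_R)\geq1-\varepsilon\}.
\]
Suppose that $\mathscr G(\cdot,\xi)$ is $L$-Lipschitz on $X$. Under the standing assumptions of that paper, \cite[Proposition~6.1]{GM} shows that the feasible set of \eqref{eq:SAA} lies in $\Ue$ with probability at least $1-\delta$ once
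\begin{equation}\label{eq:GM}
N\geq\frac1\varepsilon\Big[\ln\frac1\delta+\ln\cN\Big(\frac{\rho}{2L},X\Big)\Big],
\end{equation}
where $\cN$ is the covering number. The proof is a union bound over a net, and it uses neither convexity nor optimality. We ask whether these two properties allow a smaller sample.

\subsection*{Literature review and discussion}
The bound \eqref{eq:GM} extends a result of Luedtke and Ahmed \cite{Luedtke2008}. For optimal solutions of convex programs in $\R^n$, Campi and Garatti \cite{Campi2008} found the exact worst-case violation probability with $\rho=0$. Other feasibility bounds use the Vapnik--Chervonenkis dimension \cite{LamLi} or margins \cite{Lauer}. The bounds of \cite{Lauer} are dimension free, but they grow with the number of scalar inequalities per scenario, which is unrestricted in \eqref{eq:P}. Entropy-free bounds are also known for the optimality gap of convex SAA problems with a deterministic feasible set \cite{LiuTong}.

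The closest lower bounds concern empirical risk minimization. Shalev-Shwartz et al.\ \cite{SSSS} and Feldman \cite{Feldman} showed that its sample complexity depends on the dimension. Carmon, Livni, and Yehudayoff \cite{CLY} proved upper bounds that match up to logarithms, and Burla and Livni \cite{BurlaLivni} showed that a unique minimizer can fail in linear dimension. These results concern balls of the norm in which Lipschitz continuity is measured, whereas $X$ is an arbitrary compact convex set. Our lower bound adapts Feldman's device of penalizing each point of a packing independently at random. Our upper bound starts from the double sampling argument of \cite{VC}, but uses no net.

Packing numbers involving convex hulls were introduced by Artstein, Milman, Szarek, and Tomczak-Jaegermann \cite{AMST}, following \cite{BPST}, to study the duality of metric entropy. They require each point to be far from the hull of its predecessors. The unordered version needed here is mentioned in their final remarks. They compare the ordered version with the metric entropy for pairs of ellipsoids, and in $K$-convex spaces with a constant depending on the ratio of diameter to scale \cite[Theorems~3 and~4]{AMST}. That ratio is unbounded as $\rho\to0$. We remove the dependence on it for all compact convex subsets of a superreflexive space. Our way of combining widely separated scales is inspired by the iteration in \cite{AMS}. Entropy duality in general spaces was recently disproved \cite{OpenAI}; we use that result only in Section~\ref{sec:gap}.

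\subsection*{Contributions}
Throughout, $B$ and $\psi$ are fixed, and the worst case is taken over distributions and convex Lipschitz constraints.
\begin{enumerate}[nosep]
\item We show that the optimal sample size is obtained by replacing the covering number in \eqref{eq:GM} with the unordered convex packing number. The bounds match up to a factor $1-\theta$ in the tolerance and a factor depending only on $\theta\in(0,1)$. If $X$ is infinite dimensional, optimal solutions need as many samples, in this sense, as the whole feasible set (Theorem~\ref{thm:main}).
\item We prove that \eqref{eq:GM} is optimal for small $\rho$, up to constant factors in $N$ and $\rho$, if $X$ is not a segment and $W$ is superreflexive. The same holds if instead $U$ is superreflexive and $\dom\psi$ has an interior point. No growth condition on the entropy is needed (Theorem~\ref{thm:sharp}).
\item We show that ``superreflexive'' cannot be weakened to ``reflexive'' (Theorem~\ref{thm:gap}).
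\end{enumerate}

\subsection*{Outline}
Section~\ref{sec:setup} defines the sample sizes. Sections~\ref{sec:main}, \ref{sec:sharp}, and~\ref{sec:gap} prove the three results in turn. Section~\ref{sec:applications} evaluates the sample sizes in the function space settings of \cite{GM}.

\section*{Notation and conventions}
Banach spaces are real, and $\ball_E$ is the closed unit ball of $E$. A space is superreflexive if it has an equivalent uniformly convex norm. Examples are Hilbert spaces and Lebesgue and Sobolev spaces with exponent in $(1,\infty)$. Superreflexive spaces are reflexive and have superreflexive duals. The dimension of a convex set is that of its affine hull, and a point counts as a segment.

\paragraph{Covering and packing}
Let $S$ be a nonempty compact subset of a Banach space, and let $\nu>0$. The covering number $\cN(\nu,S)$ is the least number of closed balls with radius $\nu$ and centers in $S$ that cover $S$. The \emph{convex packing number} $\cM(\nu,S)$ is the largest $M$ for which there are $w_1,\dots,w_M\in S$ with
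\begin{equation}\label{eq:packing}
\dist\big(w_j,\conv\{w_i\mid i\neq j\}\big)>\nu,\qquad j=1,\dots,M.
\end{equation}
The condition is void for $M=1$. By the Hahn--Banach theorem, it holds if and only if there are $1$-Lipschitz affine functions $\phi_j$ with $\phi_j(w_j)>\phi_j(w_i)+\nu$ for all $i\neq j$.

\section{Convex conic constraints and worst-case sample sizes}\label{sec:setup}
We fix $L>0$ and data satisfying the relevant parts of \cite[Assumption~2.1]{GM}.

\begin{assumption}[Spaces, operator, and regularizer]\label{ass}\leavevmode
\begin{enumerate}[nosep]
\item $W$ is a separable Banach space, and $U$ is the dual of a separable Banach space.
\item $B\colon U\to W$ is linear and maps weakly$^*$ convergent sequences to norm convergent sequences with the corresponding limit.
\item $\psi\colon U\to[0,\infty]$ is proper, convex, and sequentially weakly$^*$ lower semicontinuous. Its domain is bounded and sequentially weakly$^*$ closed.
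\end{enumerate}
\end{assumption}

The set $X$ is then convex and compact \cite[Lemma~2.3]{GM}. We call \eqref{eq:P} \emph{admissible} if it satisfies the rest of \cite[Assumption~2.1]{GM} and if each $\mathscr G(\cdot,\xi)$ is $L$-Lipschitz on $X$ and convex in the sense that
\begin{equation}\label{eq:convex}
\mathscr G(tw+(1-t)w',\xi)\in t\mathscr G(w,\xi)+(1-t)\mathscr G(w',\xi)+K,\qquad w,w'\in X,\ t\in[0,1].
\end{equation}
Besides these two properties, our upper bound uses only the measurability of $\mathscr G(w,\cdot)$.

An admissible problem is \emph{polyhedral} if it has the following form.
\begin{enumerate}[nosep]
\item $\Xi$ is finite, $R=\R^m$ with the maximum norm for some $m$, and $K=(-\infty,0]^m$.
\item $\mathscr G(w,\xi)=Aw-g(\xi)$ with a deterministic linear operator $A$ of norm at most $L$.
\item Some $\hat u\in\dom\psi$ satisfies all inequalities strictly for every $\xi$.
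\item $\mathscr J$ is deterministic, convex, Lipschitz, continuously differentiable, and affine on $X$.
\end{enumerate}
Such problems satisfy all hypotheses of \cite[Proposition~6.1]{GM}.

Let $\Nset(\varepsilon,\delta,\rho)$ be the least $N$ such that, for every admissible problem, the feasible set of \eqref{eq:SAA} lies in $\Ue$ with probability at least $1-\delta$. Let $\Nsol(\varepsilon,\delta,\rho)$ be the least $N$ such that, for every polyhedral problem, at least one solution of \eqref{eq:SAA} lies in $\Ue$ with probability at least $1-\delta$. SAA solutions exist almost surely \cite[Lemma~2.2]{GM}, so $\Nsol\leq\Nset$.

We need two properties of $\cM$. Let $d_X$ be the diameter of $X$, and assume $d_X>0$. Fix $x_0,x_1\in X$ with $\|x_1-x_0\|=d_X$. Let $h_X\leq d_X$ be the largest distance from a point of $X$ to the line through $x_0$ and $x_1$.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass} hold, and let $\nu>0$.
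\begin{enumerate}[nosep]
\item We have $\cM(\nu,X)\leq\cN(\nu/2,X)$. If $\dom\psi=\ball_U$ and $B^*(\ball_{W^*})$ is covered by $n$ sets of diameter at most $\nu$, then $\cM(\nu,X)\leq n$.
\item We have $h_X\leq10\,\nu\,\cM(\nu,X)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Points satisfying \eqref{eq:packing} have mutual distances greater than $\nu$, which gives the first claim. Let $\ell_j\in\ball_{W^*}$ be the linear part of $\phi_j$. Then $\langle\ell_i-\ell_j,w_i-w_j\rangle>2\nu$ for $i\neq j$. If $\dom\psi=\ball_U$, then $w_i-w_j\in B(2\ball_U)$, and so $\|B^*\ell_i-B^*\ell_j\|>\nu$.

(b) Assume $h_X>0$, and let $x_2\in X$ have distance $h_X$ from the line. Choose $\ell',\ell''\in\ball_{W^*}$ with $\langle\ell',x_1-x_0\rangle=d_X$, $\langle\ell'',x_1-x_0\rangle=0$, and $\langle\ell'',x_2-x_0\rangle=h_X$. The affine functions
\[
\lambda_2(w)\coloneqq\frac{\langle\ell'',w-x_0\rangle}{h_X},\qquad
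\lambda_1(w)\coloneqq\frac{\langle\ell',w-x_0\rangle-\lambda_2(w)\langle\ell',x_2-x_0\rangle}{d_X}
\]
have Lipschitz constants at most $1/h_X$ and $2/h_X$. For $t\in[0,1]$, put
\[
w_t\coloneqq x_0+\tfrac t2(x_1-x_0)+\tfrac{t^2}2(x_2-x_0)\in X,\qquad
\phi_t\coloneqq\tfrac{h_X}5(2t\lambda_1-\lambda_2).
\]
Then $\phi_t$ is $1$-Lipschitz, and $\phi_t(w_t)-\phi_t(w_s)=h_X(t-s)^2/10$. Let $M=\cM(\nu,X)$. The $M+1$ points $w_0,w_{1/M},\dots,w_1$ cannot satisfy \eqref{eq:packing}. Hence $h_X/(10M^2)\leq\nu$.
\end{proof}

\section{Sample complexity of approximate feasibility}\label{sec:main}
The convex packing number determines both sample sizes.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\varepsilon\in(0,1/2]$, $\delta\in(0,1/4]$, $\theta\in(0,1)$, and $0<\rho<Ld_X$. Then
\begin{equation}\label{eq:main}
\frac1{3\varepsilon}\ln\frac{\cM(\rho/L,X)}{\delta}\ \leq\ \Nset(\varepsilon,\delta,\rho)\ \leq\ \frac{900}{\theta^2\varepsilon}\ln\frac{\cM((1-\theta)\rho/L,X)}{\theta\delta}.
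\end{equation}
If $X$ is infinite dimensional, both inequalities also hold for $\Nsol(\varepsilon,\delta,\rho)$.
\end{theorem}

In the rest of this section, $\nu\coloneqq\rho/L$. Since $\nu<d_X$, both packing numbers in \eqref{eq:main} are at least two.

\subsection{The lower bound}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $M=\cM(\nu,X)$, and choose $w_1,\dots,w_M$ as in \eqref{eq:packing}. If $X$ is infinite dimensional, we may take these points affinely independent. Indeed, we move each in turn slightly toward a point of $X$ outside the affine hull of the current points; small moves preserve \eqref{eq:packing}. Choose $\gamma>0$ such that the distances in \eqref{eq:packing} exceed $\nu+3\gamma$, and choose $u_j\in\dom\psi$ with $Bu_j=w_j$.

\emph{The constraint.}
Let $\Xi$ consist of the subsets of $\{2,\dots,M\}$. Let $\xi$ contain each index independently with probability $p\coloneqq1-\mathrm e^{-3\varepsilon/2}$. Since $-\ln(1-\varepsilon)\leq2\varepsilon\ln2$, we have $p>\varepsilon$. Put
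\[
C_\xi\coloneqq\conv\{w_j\mid1\leq j\leq M,\ j\notin\xi\}.
\]
Let $\eta\in(0,\gamma]$. By the Arzel\`a--Ascoli theorem, there are $\ell_1,\dots,\ell_m\in\ball_{W^*}$ such that every element of $\ball_{W^*}$ is within $\eta$ of some $\ell_k$, uniformly on $X-X$. Define
\[
\mathscr G(w,\xi)_k\coloneqq L\Big(\langle\ell_k,w\rangle-\max_{x\in C_\xi}\langle\ell_k,x\rangle-\eta\Big),\qquad k=1,\dots,m.
\]
The formula $\dist(w,C_\xi)=\max_{\ell\in\ball_{W^*}}\min_{x\in C_\xi}\langle\ell,w-x\rangle$ yields
\begin{equation}\label{eq:sandwich}
\dist(w,C_\xi)-2\eta\leq L^{-1}\max_k\mathscr G(w,\xi)_k\leq\dist(w,C_\xi)-\eta,\qquad w\in X.
\end{equation}
In particular, $u_1$ is strictly feasible. If $w\in X$, $\|w-w_j\|\leq\gamma$, and $j\in\xi$, then \eqref{eq:sandwich} gives $\max_k\mathscr G(w,\xi)_k>\rho$. As $p>\varepsilon$,
\begin{equation}\label{eq:bad}
u\notin\Ue\quad\text{whenever}\quad\|Bu-w_j\|\leq\gamma\ \text{ for some }j\geq2.
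\end{equation}

\emph{The feasible set.}
Say that $j\geq2$ \emph{survives} if it lies in none of $\xi^1,\dots,\xi^N$. In that case, $u_j$ is feasible for \eqref{eq:SAA} and lies outside $\Ue$. Suppose that $N\leq(3\varepsilon)^{-1}\ln(M/\delta)$. The indices survive independently, each with probability $\mathrm e^{-3\varepsilon N/2}\geq(\delta/M)^{1/2}$. The probability that none survives is at most
\[
\exp\big(-(M-1)(\delta/M)^{1/2}\big)\leq\exp\big(-(\delta/2)^{1/2}\big)\leq\exp(-\sqrt2\,\delta)<1-\delta,
\]
where we used $M\geq2$ and $\delta\leq1/4$. With $\mathscr J=0$, this proves the lower bound on $\Nset$.

\emph{The solutions.}
Now let the points be affinely independent. By the Hahn--Banach theorem, there is a continuous affine $c\colon W\to\R$ with $c(w_1)>\dots>c(w_M)$. Adding a constant, we arrange $c\geq1$ on $X$. Let $\mathscr J\coloneqq\eta^{-1}\varphi\circ c$, where $\varphi(t)=t$ for $t\geq1$ and $\varphi(t)=\max\{t+1,0\}^2/4$ for $t\leq1$. The resulting problem is polyhedral.

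Let $\mathcal S\subset\Xi$ be the set of sampled values, and let $j$ be the largest index in $\{1,\dots,M\}$ that belongs to none of them. The sets $C_\xi$ are faces of a simplex. Hence $\bigcap_{\xi\in\mathcal S}C_\xi$ is the face spanned by $w_1$ and the surviving vertices, and $w_j$ is the only minimizer of $c$ on it. If $u$ solves \eqref{eq:SAA}, then \eqref{eq:sandwich}, the feasibility of $u_j$, and $\psi\geq0$ show that $Bu$ belongs to
\[
\{w\in X\mid\dist(w,C_\xi)\leq2\eta\text{ for all }\xi\in\mathcal S,\ \ c(w)\leq c(w_j)+\eta\psi(u_j)\}.
\]
These compact sets decrease to $\{w_j\}$ as $\eta\downarrow0$. There are finitely many possible $\mathcal S$, so one choice of $\eta$ ensures $\|Bu-w_j\|\leq\gamma$ in every case. If some index survives, then $j\geq2$, and by \eqref{eq:bad} no SAA solution lies in $\Ue$.
\end{proof}

The problem just constructed depends on $\varepsilon$ and $\rho$, but not on $N$ or $\delta$. We claim no bound, uniform in $\rho$, on its number of inequalities, its Slater margin, or the size of its objective.

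\subsection{The upper bound}
The next lemma replaces the union bound over a net. It shows that if many ways of withholding constraints lead to large violations, then the violating points contain a large convex packing. The separating functions are tangents to the average of the largest violations.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{ass} hold, let $\theta\in(0,1)$, and put $M\coloneqq\cM((1-\theta)\nu,X)$. Let $f_1,\dots,f_n\colon X\to[0,\infty)$ be convex and $1$-Lipschitz. Let $m,N'$ be positive integers with $3m\leq N'\leq\theta n/15$. Call an $N'$-element set $T\subset\{1,\dots,n\}$ \emph{exceptional} if there is $w_T\in X$ with
\[
f_i(w_T)=0\ \text{ for all }i\notin T,\qquad f_i(w_T)\geq\nu\ \text{ for at least $3m$ indices }i.
\]
Then the proportion of exceptional sets among the $N'$-element sets is at most $82\,\theta^{-1}M^3\mathrm e^{-\theta m/2}$.
\end{lemma}

\begin{proof}
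We extend $f_i$ to $W$ by $w\mapsto\min_{x\in X}\{f_i(x)+\|w-x\|\}$, which is again nonnegative, convex, and $1$-Lipschitz. Put $\Delta\coloneqq\mathrm e^{-\theta m/2}\binom n{N'}$. Every $m$-element set $E\subset\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:hyper}
\#\{T\mid|T|=N',\ |E\cap T|\geq\theta m/2\}\leq\Delta.
\end{equation}
Indeed, with $k=\lceil\theta m/2\rceil$, the proportion of such $T$ is at most
\[
\binom mk\Big(\frac{N'}n\Big)^k\leq\Big(\frac{\mathrm emN'}{kn}\Big)^k\leq\Big(\frac{2\mathrm e}{15}\Big)^k\leq\mathrm e^{-k}.
\]

\emph{Step 1: bounding the violations.}
Let $x(t)\coloneqq x_0+t(x_1-x_0)$, and consider the closed intervals $J_i\coloneqq\{t\in\R\mid f_i(x(t))\leq h_X\}$. Let $E_1$ consist of $m$ indices with the largest values of $\inf J_i$, and let $E_2$ consist of $m$ indices with the smallest values of $\sup J_i$. Here $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Put $I\coloneqq\{1,\dots,n\}\setminus(E_1\cup E_2)$.

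By \eqref{eq:hyper}, at most $2\Delta$ sets $T$ contain $E_1$ or $E_2$. We discard them. For a remaining exceptional set $T$, choose $t$ with $\|w_T-x(t)\|\leq h_X$. Then $t\in J_i$ for all $i\notin T$, and thus for one index in $E_1$ and one in $E_2$. By the choice of $E_1$ and $E_2$, it follows that $t\in J_i$ for all $i\in I$. Hence
\begin{equation}\label{eq:range}
f_i(w_T)\leq2h_X,\qquad i\in I.
\end{equation}

\emph{Step 2: separating functions.}
Let $\Phi(w)$ be the average of the $m$ largest numbers among $f_i(w)$, $i\in I$. For each remaining $T$, let $I_T\subset I$ index $m$ largest ones at $w_T$. These $m$ numbers are at least $\nu$, because at most $2m$ indices lie outside $I$. Thus $I_T\subset T$, and $\nu\leq\Phi(w_T)\leq2h_X$ by \eqref{eq:range}. Choose subgradients $\ell_{T,i}\in\partial f_i(w_T)\subset\ball_{W^*}$, and define
\[
\phi_T(w)\coloneqq\frac1m\sum_{i\in I_T}\big(f_i(w_T)+\langle\ell_{T,i},w-w_T\rangle\big).
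\]
This function is affine and $1$-Lipschitz, and $\phi_T(w_T)=\Phi(w_T)$. If $T'$ is another remaining set and $k\coloneqq|I_T\cap T'|<\theta m/2$, then
\begin{equation}\label{eq:gap}
\phi_T(w_{T'})\leq\frac1m\sum_{i\in I_T\cap T'}f_i(w_{T'})\leq\Phi(w_{T'})-\frac{m-k}m\,\nu<\Phi(w_{T'})-\Big(1-\frac\theta2\Big)\nu.
\end{equation}
The first inequality uses convexity and $f_i(w_{T'})=0$ for $i\notin T'$. For the second, the sum is at most that of the $k$ largest values at $w_{T'}$, and each of the next $m-k$ values is at least $\nu$.

\emph{Step 3: counting.}
By Lemma~\ref{lem:basic}(b), $\Phi(w_T)\in[\nu,20M^2\nu]$. We can therefore split the remaining sets into at most $40M^2/\theta$ classes, on each of which $\Phi(w_T)$ varies by at most $\theta\nu/2$. Consider a class with $v\geq1$ members. Join distinct members $T,T'$ by an edge if $|I_T\cap T'|\geq\theta m/2$ or $|I_{T'}\cap T|\geq\theta m/2$. By \eqref{eq:hyper} and $I_T\subset T$, there are at most $v(\Delta-1)$ edges. Tur\'an's theorem provides an independent set with at least $v/(2\Delta)$ members. For distinct members $T,T'$ of it, \eqref{eq:gap} gives
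\[
\phi_T(w_{T'})<\phi_T(w_T)-(1-\theta)\nu.
\]
So the independent set has at most $M$ members, and $v\leq2\Delta M$. In total, there are at most $(2+80M^3/\theta)\Delta$ exceptional sets.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix an admissible problem, and define $f(w,\xi)\coloneqq L^{-1}\dist(\mathscr G(w,\xi),K)$ for $w\in X$. This function is measurable in $\xi$ and $1$-Lipschitz in $w$. It is convex in $w$ by \eqref{eq:convex}, since $\dist(\cdot,K)$ is convex and does not increase when an element of $K$ is added. The set
\[
X'\coloneqq\{w\in X\mid\pP(f(w,\xi)\geq\nu)\geq\varepsilon\}
\]
is closed by Fatou's lemma, and it contains $Bu$ for every $u\in\dom\psi\setminus\Ue$. Let $\mathcal E$ be the event that some $w\in X'$ satisfies $f(w,\xi^i)=0$ for all $i\leq N$. It suffices to show that $\Pr(\mathcal E)\leq\delta$.

With $M=\cM((1-\theta)\nu,X)$, take
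\[
m\coloneqq\Big\lceil\frac2\theta\ln\frac{164M^3}{\theta\delta}\Big\rceil,\qquad N'\coloneqq\Big\lceil\frac{6m}\varepsilon\Big\rceil,\qquad N\coloneqq\Big\lceil\frac{15N'}\theta\Big\rceil,\qquad n\coloneqq N+N'.
\]
Let $\mathcal E'$ be the event that $\{N+1,\dots,n\}$ is exceptional for the functions $f_i=f(\cdot,\xi^i)$. Both events are measurable: each is a finite union of events on which the minimum of a nonnegative Carath\'eodory function over a compact set vanishes.

Fix $\xi^1,\dots,\xi^N$ for which $\mathcal E$ occurs, and fix a corresponding $w\in X'$. The number of $i\in\{N+1,\dots,n\}$ with $f(w,\xi^i)\geq\nu$ is binomial with mean at least $6m\geq8$. By Chebyshev's inequality, it is at least $3m$ with probability at least $1/2$. Fubini's theorem gives $\Pr(\mathcal E)\leq2\Pr(\mathcal E')$. By exchangeability, $\Pr(\mathcal E')$ is the expected proportion of exceptional sets. Lemma~\ref{lem:count} now yields
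\[
\Pr(\mathcal E)\leq164\,\theta^{-1}M^3\mathrm e^{-\theta m/2}\leq\delta.
\]

Finally, let $\Lambda\coloneqq\ln(M/(\theta\delta))$. Since $M\geq2$ and $\delta\leq1/4$, we have $\Lambda>2$ and $\ln(164M^3/(\theta\delta))\leq4\Lambda+1/4$. Hence $m\leq9\Lambda/\theta$, $N'\leq55\Lambda/(\theta\varepsilon)$, and $N\leq900\Lambda/(\theta^2\varepsilon)$.
\end{proof}

\section{Optimality of the covering number bound}\label{sec:sharp}
By Theorem~\ref{thm:main}, the optimality of \eqref{eq:GM} is a geometric question: does $\ln\cM$ dominate $\ln\cN$? For a segment it does not, since then $\cM\leq2$. In superreflexive spaces, this is the only exception at small scales.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold, and suppose that $X$ is not a segment. Suppose further that
\begin{enumerate}[nosep]
\item $W$ is superreflexive, or
\item $U$ is superreflexive and $\dom\psi$ has an interior point.
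\end{enumerate}
Then there are $a\geq1$ and $c>0$ such that
\begin{equation}\label{eq:equivalence}
\ln\cM(\nu,X)\geq c\ln\cN(a\nu,X)\qquad\text{for }\ 0<\nu\leq\nu_0\coloneqq h_X^2/(200\,d_X).
\end{equation}
Consequently, for $\varepsilon\in(0,1/2]$, $\delta\in(0,1/4]$, and $0<\rho\leq L\nu_0$,
\[
\Nset(\varepsilon,\delta,\rho)\geq\frac1{3\varepsilon}\Big[\ln\frac1\delta+c\ln\cN\Big(\frac{a\rho}L,X\Big)\Big].
\]
The same bound holds for $\Nsol$ if $X$ is infinite dimensional. In case \textup{(a)}, $a$ and $c$ depend only on $W$. In case \textup{(b)}, they depend only on $U$ and the ratio of the radii of a ball containing $\dom\psi$ and a ball contained in it.
\end{theorem}

The proof splits the entropy into contributions of individual scales. Each range of scales yields a family of points separated by affine functions, and we add up the families from widely spaced ranges.

We use the following result of Pisier \cite{Pisier}, in the form given by Xu \cite{Xu}. Every superreflexive space $E$ has an equivalent norm for which there are $q\geq2$ and $\kappa\in(0,1]$ such that $\chi\coloneqq\|\cdot\|^q/q$ satisfies
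\begin{equation}\label{eq:UC}
\chi(z')\geq\chi(z)+\langle\zeta,z'-z\rangle+\kappa\|z'-z\|^q,\qquad z,z'\in E,\ \zeta\in\partial\chi(z).
\end{equation}
Here $\|\zeta\|=\|z\|^{q-1}$. Given \eqref{eq:UC}, let $Q$ be the least multiple of four with $Q\geq14q+2\log_2(1/\kappa)$.

\subsection{Local entropies}
Let $S$ be a nonempty compact convex subset of a Banach space. For $k\in\mathbb Z$, let $H_k(S)$ be the logarithm of the largest size of a subset of $S$ whose mutual distances all lie in $(2^{k-1},2^{k+1}]$.

\begin{lemma}\label{lem:local}
The numbers $H_k=H_k(S)$ have the following properties.
\begin{enumerate}[nosep]
\item They are finite and nonincreasing in $k$, and they vanish for large $k$.
\item For integers $a<b$, a subset of $S$ of diameter at most $2^b$ splits into at most $\exp(\sum_{k=a}^{b-1}H_k)$ pieces of diameter at most $2^a$.
\item Let $I\subset\mathbb Z$ be finite and nonempty, and let integers $k_i$ satisfy $\sum_{i\in I}2^{4i-k_i}\leq1$. Then $S$ contains $\exp(\sum_{i\in I}H_{k_i})$ points with mutual distances in $(2^{4\min I-2},2^{4\max I+2}]$.
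\item For every integer $a\geq1$, we have $\frac18\sum_{k\geq8a}H_k\leq\ln\cN(2^a,S)\leq\sum_{k\geq a}H_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For monotonicity, contract by the factor $1/2$ toward a point of $S$. The rest follows from compactness.

(b) In a subset of diameter at most $2^{k+1}$, take a maximal family with mutual distances greater than $2^{k-1}$. It has at most $\mathrm e^{H_k}$ members, and the balls of radius $2^{k-1}$ around them cover the subset. Apply this for $k=b-1,\dots,a$.

(c) Let $S_i\subset S$ realize $H_{k_i}$, let $\beta_i\coloneqq2^{4i-k_i}$, and fix $s\in S$. Consider the points $\sum_i\beta_iz_i+(1-\sum_i\beta_i)s\in S$ with $z_i\in S_i$. Let $i$ be the largest index at which two choices differ. The distance between the resulting points exceeds $2^{4i-1}-2^{4i+1}/15>2^{4i-2}$ and is at most $(16/15)2^{4i+1}$.

(d) The second inequality follows from (b). For the first, (a) gives $\sum_{k\geq8a}H_k\leq8\sum_{i\geq a}H_{8i}$. By (c) with $k_i=8i$, there are $\exp(\sum_{i\geq a}H_{8i})$ points with mutual distances greater than $2^{4a-2}\geq2^{a+1}$. A ball of radius $2^a$ contains at most one of them.
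\end{proof}

\subsection{Tangent systems}
A \emph{tangent system} in $S$ with gap $\nu$ is a family of points $w_j\in S$ and $1$-Lipschitz affine functions $\phi_j$ such that
\[
\phi_j(w_j)\geq\phi_i(w_j)+\nu\qquad\text{for all }i\neq j.
\]
Let $\cT(\nu,S)$ be the largest size of such a system. This number is invariant under translations of $S$. The next lemma adapts the proof of \cite[Theorem~2]{AMST}.

\begin{lemma}\label{lem:tangent}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[nosep]
\item If $X$ is not a segment and $0<\nu\leq\nu_0$, then $\cT(2\nu,X)\leq\cM(\nu,X)^5$.
\item If $U$ is reflexive, then $\cT(\nu,B^*(\ball_{W^*}))\leq\cT(\nu,B(\ball_U))$ for all $\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a system with gap $2\nu$. The numbers $\phi_j(w_j)$ are values on $X$ of the $1$-Lipschitz function $\max_i\phi_i$. They therefore lie in at most $1+d_X/\nu$ half-open intervals of length $\nu$. For distinct $i,j$ belonging to the same interval,
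\[
\phi_i(w_j)\leq\phi_j(w_j)-2\nu<\phi_i(w_i)-\nu.
\]
Thus $\cT(2\nu,X)\leq(1+d_X/\nu)\cM(\nu,X)$. By Lemma~\ref{lem:basic}(b) and $\nu\leq\nu_0$,
\[
\cM(\nu,X)^4\geq h_X^2/(100\nu^2)\geq2d_X/\nu\geq1+d_X/\nu.
\]

(b) A system in $B^*(\ball_{W^*})$ consists of points $B^*\ell_j$ and functions $\zeta\mapsto\langle\zeta,u_j\rangle-c_j$, where $\ell_j\in\ball_{W^*}$ and $u_j\in\ball_U$. Put $w_j\coloneqq Bu_j$ and $\phi_j(w)\coloneqq\langle\ell_j,w-w_j\rangle+c_j$. The condition $\langle\ell_j,w_j\rangle-c_j\geq\langle\ell_j,w_i\rangle-c_i+\nu$ reads $\phi_i(w_i)\geq\phi_j(w_i)+\nu$.
\end{proof}

The main geometric step is the following estimate.

\begin{proposition}\label{prop:geometry}
Let $E$ be a Banach space whose norm satisfies \eqref{eq:UC}. For every nonempty compact convex $S\subset E$ and every $\nu>0$,
\[
\ln\cN(2^{Q+1}\nu,S)\leq24\,Q\ln\cT(\nu,S).
\]
\end{proposition}

\begin{proof}
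By scaling, we may take $\nu=1/2$. Put $Z\coloneqq S-S$ and $\Lambda\coloneqq\ln\cN(2^Q,S)$.

\emph{Step 1: one range of scales.}
Let $m\geq1$ be an integer and $b\coloneqq Qm$. We construct a nonempty set $Y\subset S$, a point $\bar y\in S$, and $1$-Lipschitz affine functions $\phi_y=\langle\ell_y,\cdot\rangle+c_y$, $y\in Y$, such that, with $v_y\coloneqq y-\bar y\in Z$,
\begin{gather}
\ln|Y|\geq mH_b(S)-7mH_{448b}(Z),\label{eq:size}\\
\phi_{y'}(v_{y'})\geq\phi_y(v_{y'})+2^{b/2}\quad\text{for }y\neq y',\label{eq:window}\\
\|v_y\|\leq2^b,\qquad\sup_{z\in Z}|\langle\ell_y,z\rangle|\leq2^{449b}.\label{eq:localized}
\end{gather}
The last bound does not involve the diameter of $S$. It will keep different ranges from interfering.

Apply Lemma~\ref{lem:local}(c) with $I=\{b/4-m,\dots,b/4-1\}$ and $k_i=b$. We obtain $Y_0\subset S$ with $\ln|Y_0|=mH_b(S)$ and mutual distances in $(2r,2^{b-2}]$, where $r\coloneqq2^{b-4m-3}$. Fix $\bar y\in Y_0$, and let $\lambda\coloneqq2^{-448b}$. For $y\in Y_0$, let $p_y$ be a point of $\lambda Z$ nearest to $v_y$, and put $z_y\coloneqq v_y-p_y$. Since $0\in Z$, we have $\|z_y\|\leq\|v_y\|\leq2^{b-2}$ and $\|p_y\|\leq2^{b-1}$. The optimality condition for $p_y$ provides $\zeta_y\in\partial\chi(z_y)$ with
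\begin{equation}\label{eq:normal}
\langle\zeta_y,x-p_y\rangle\leq0\qquad\text{for all }x\in\lambda Z.
\end{equation}
Define
\[
\phi_y(v)\coloneqq2^{-b(q-1)}\big(\chi(z_y)+\langle\zeta_y,v-v_y\rangle\big).
\]
Its linear part $\ell_y$ has norm at most one. By \eqref{eq:normal} and $Z=-Z$, we have $|\langle\ell_y,z\rangle|\leq\|p_y\|/\lambda$ on $Z$. This proves \eqref{eq:localized}.

The points $p_y/\lambda$ form a subset of $Z$ of diameter at most $2^{449b}$. We split it into pieces of diameter at most $r/\lambda=2^{449b-4m-3}$. Since $4m+3\leq7m\leq b$, Lemma~\ref{lem:local}(a),(b) shows that $\exp(7mH_{448b}(Z))$ pieces suffice. Let $Y$ be the largest class in the induced partition of $Y_0$. Then \eqref{eq:size} holds. For distinct $y,y'\in Y$, we have $\|p_y-p_{y'}\|\leq r$, and so $\|z_y-z_{y'}\|>r$. Using \eqref{eq:UC} and \eqref{eq:normal},
\[
2^{b(q-1)}\big(\phi_{y'}(v_{y'})-\phi_y(v_{y'})\big)=\chi(z_{y'})-\chi(z_y)-\langle\zeta_y,z_{y'}-z_y\rangle-\langle\zeta_y,p_{y'}-p_y\rangle\geq\kappa r^q.
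\]
The choice of $Q$ gives $\kappa r^q2^{-b(q-1)}\geq\kappa2^{b-7qm}\geq2^{b/2}$. This proves \eqref{eq:window}.

\emph{Step 2: combining ranges.}
Carry out Step~1 for finitely many values $b_1<b_2<\cdots$ with $b_{s+1}\geq2^{12}b_s$, and mark the resulting objects with the superscript $s$. Put $\alpha_s\coloneqq2^{-b_s/4}$, so that $\sum_s\alpha_s\leq1$. For $\mathbf y=(y_s)\in\prod_sY^s$, define
\[
v_{\mathbf y}\coloneqq\sum_s\alpha_sv^s_{y_s},\qquad
\phi_{\mathbf y}(v)\coloneqq\sum_s\big(\alpha_s\langle\ell^s_{y_s},v\rangle+\alpha_s^2c^s_{y_s}\big).
\]
By convexity, all $v_{\mathbf y}$ lie in one translate of $S$. The functions $\phi_{\mathbf y}$ are $1$-Lipschitz, and
\[
\phi_{\mathbf y}(v_{\mathbf y'})=\sum_s\alpha_s^2\phi^s_{y_s}(v^s_{y'_s})+\sum_{s\neq t}\alpha_s\alpha_t\langle\ell^s_{y_s},v^t_{y'_t}\rangle.
\]
For $s<t$, \eqref{eq:localized} bounds both $|\langle\ell^s_{y_s},v^t_{y'_t}\rangle|$ and $|\langle\ell^t_{y_t},v^s_{y'_s}\rangle|$ by $2^{449b_s}\leq2^{b_t/8}$. The second sum thus has absolute value at most $2\sum_{t\geq2}2^{-b_t/8}\leq1/4$. Since $\alpha_s^22^{b_s/2}=1$, \eqref{eq:window} gives
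\[
\phi_{\mathbf y'}(v_{\mathbf y'})-\phi_{\mathbf y}(v_{\mathbf y'})\geq1-\tfrac14-\tfrac14=\tfrac12\qquad\text{for }\mathbf y\neq\mathbf y'.
\]
Hence $\ln\cT(1/2,S)\geq\sum_s\ln|Y^s|$.

\emph{Step 3: summation.}
Use Step~1 with $m=2^j$ for $0\leq j\leq J$, where $J$ is so large that both terms on the right of \eqref{eq:size} vanish for $j>J$. Step~2 applies to each residue class of $j$ modulo $12$. Adding the twelve estimates yields
\begin{equation}\label{eq:sum}
12\ln\cT(1/2,S)\geq\sum_{j\geq0}2^jH_{Q2^j}(S)-7\sum_{j\geq0}2^jH_{448Q2^j}(Z).
\end{equation}
By Lemma~\ref{lem:local}(a),(d), the first sum is at least $Q^{-1}\sum_{k\geq Q}H_k(S)\geq\Lambda/Q$. For the second sum, we group the indices $k$ into the blocks $(224Q2^j,448Q2^j]$. The same lemma and $\cN(2^{Q+1},Z)\leq\cN(2^Q,S)^2$ give
\[
224\,Q\sum_{j\geq0}2^jH_{448Q2^j}(Z)\leq\sum_{k>224Q}H_k(Z)\leq8\ln\cN(2^{Q+1},Z)\leq16\Lambda.
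\]
So the right-hand side of \eqref{eq:sum} is at least $\Lambda/(2Q)$, as required.
\end{proof}

If a tangent system with gap $\nu$ is ordered by increasing $\phi_j(w_j)$, each point has distance at least $\nu$ from the hull of its predecessors. Proposition~\ref{prop:geometry} therefore also holds with the ordered packing number of \cite{AMST} in place of $\cT$.

For case (b) of Theorem~\ref{thm:sharp}, we need one direction of entropy duality. It is a special case of \cite[Theorem~5]{AMST}. As that paper only indicates the proof, we give one in Appendix~\ref{app}.

\begin{lemma}\label{lem:duality}
Let Assumption~\ref{ass} hold, and let the norm of $U$ satisfy \eqref{eq:UC}. Then
\[
\ln\cN(2^{Q+8}\nu,B(\ball_U))\leq8Q\ln\cN(\nu,B^*(\ball_{W^*}))\qquad\text{for all }\nu>0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Passing to an equivalent norm affects $\cN$ and $\cT$ only through a constant factor in the scale. In case (a), Proposition~\ref{prop:geometry} thus provides constants $a',C$ with
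\begin{equation}\label{eq:NT}
\ln\cN(a'\nu,X)\leq C\ln\cT(\nu,X)\qquad\text{for all }\nu>0.
\end{equation}

In case (b), renorm $U$ so that \eqref{eq:UC} holds. The convex set $B^*(\ball_{W^*})$ is weakly$^*$ compact and, by Schauder's theorem, norm compact. It lies in the superreflexive space $U^*$, so it satisfies an estimate of the form \eqref{eq:NT}. Lemmas~\ref{lem:duality} and~\ref{lem:tangent}(b) transfer this estimate to $B(\ball_U)$. The set $X$ lies between translates of two positive multiples of $B(\ball_U)$, and \eqref{eq:NT} follows for $X$.

In both cases, Lemma~\ref{lem:tangent}(a) gives \eqref{eq:equivalence} with $a=2a'$ and $c=1/(5C)$. Theorem~\ref{thm:main} gives the bounds on the sample sizes.
\end{proof}

\section{An operator for which convexity reduces the sample size}\label{sec:gap}
Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(a) show that, for convex constraints on the unit ball, the entropy of the adjoint $B^*$ also bounds the sample size. This bound can be of smaller order than \eqref{eq:GM}.

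For origin-symmetric convex bodies $P,V\subset\R^n$, let $\mathsf N(P,V)$ be the least number of translates of $V$ that cover $P$, and let $P^\circ$ denote the polar. We use the following theorem from the preprint \cite{OpenAI}: \emph{for all $a,b\geq1$, there are a dimension $n$ and origin-symmetric convex bodies $P,V\subset\R^n$ with}
\begin{equation}\label{eq:openai}
\ln\mathsf N(P,V)>b\ln\mathsf N(V^\circ,a^{-1}P^\circ).
\end{equation}

\begin{theorem}\label{thm:gap}
There are separable reflexive spaces $U$ and $W$, a compact operator $B\colon U\to W$, and a sequence $\rho_k\to0$ with the following property. If $\psi$ is the indicator function of $\ball_U$, then for all $a\geq1$ and $\delta\in(0,1/4]$,
\[
\lim_{k\to\infty}\ \sup_{0<\varepsilon\leq1/2}\ \frac{\varepsilon\,\Nset(\varepsilon,\delta,\rho_k)}{\ln\cN(a\rho_k/L,X)}=0.
\]
\end{theorem}

\begin{proof}
We choose finite-dimensional blocks inductively, starting from $\sigma_1\coloneqq1$. Suppose that $\sigma_k\in(0,1]$ and the first $k-1$ blocks have been chosen, and let $m_k$ be the sum of their dimensions. Put $C_k\coloneqq1+m_k(1+\ln(3/\sigma_k))$. Choose $P_k,V_k$ satisfying \eqref{eq:openai} with $a=3k$ and $b=kC_k$. Let $U_k$ and $W_k$ be the normed spaces with unit balls $P_k$ and $V_k$, and let $\tau_k$ be the norm of the identity $U_k\to W_k$. Since $\mathsf N(P_k,V_k)>1$, we have $\tau_k>1$. The body $V_k^\circ$ contains a segment of length $2\tau_k$ in $U_k^*$. Therefore
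\[
\Lambda_k\coloneqq\ln\mathsf N\big(V_k^\circ,(3k)^{-1}P_k^\circ\big)\geq\ln(3k\tau_k)\geq1.
\]
Set $s_k\coloneqq\sigma_k/\tau_k$ and $\sigma_{k+1}\coloneqq s_k/(3k)$. Then $\sigma_k\mathrm e^{-\Lambda_k}\leq\sigma_{k+1}\leq\sigma_k/3$.

Let $U$ and $W$ be the $\ell^2$-sums of the spaces $U_k$ and $W_k$, and define $B(u_k)_k\coloneqq(s_ku_k)_k$. Both spaces are separable and reflexive. The $k$th block of $B$ has norm $\sigma_k\to0$. Hence $B$ is compact, and Assumption~\ref{ass} holds. Projection onto the $k$th block maps $X$ onto $s_kP_k$, so
\begin{equation}\label{eq:large}
\ln\cN(s_k,X)\geq\ln\mathsf N(P_k,V_k)>kC_k\Lambda_k\geq k.
\end{equation}

Split each element of $B^*(\ball_{W^*})$ into the blocks before $k$, the block $k$, and the blocks after $k$. These three parts can be covered by $(3/\sigma_{k+1})^{m_k}$ balls, $\mathrm e^{\Lambda_k}$ balls, and one ball of radius $\sigma_{k+1}$, respectively. Thus $B^*(\ball_{W^*})$ is covered by at most $\exp(C_k\Lambda_k)$ sets of diameter at most $6\sigma_{k+1}=2s_k/k$. Lemma~\ref{lem:basic}(a) gives $\ln\cM(2s_k/k,X)\leq C_k\Lambda_k$.

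Let $\rho_k\coloneqq4Ls_k/k$. For $k\geq4a$, we have $\rho_k/L<2=d_X$ and $a\rho_k/L\leq s_k$. By Theorem~\ref{thm:main} with $\theta=1/2$ and by \eqref{eq:large}, the quotient in the statement is at most $3600(1+\ln(2/\delta))/k$.
\end{proof}

\section{Applications}\label{sec:applications}
We evaluate the sample sizes for the choices of $B$ and $\psi$ in \cite[Section~7]{GM}. The worst case is still taken over all convex $L$-Lipschitz constraints, so the particular constraints studied there may need fewer samples. In each case below, $X$ is infinite dimensional, and we find a function $\Gamma$ such that
\begin{equation}\label{eq:rate}
\Nsol(\varepsilon,\delta,\rho)\asymp\Nset(\varepsilon,\delta,\rho)\asymp\varepsilon^{-1}\big[\Gamma(\rho/L)+\ln(1/\delta)\big]
\end{equation}
for $\varepsilon\leq1/2$, $\delta\leq1/4$, and small $\rho/L$. Here $\asymp$ denotes equality up to factors depending only on $B$ and $\psi$. The upper bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(a). In each case, \eqref{eq:GM} has the optimal order.

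\paragraph{Regression over Sobolev balls}
Here $\dom\psi$ is a ball in $H^s(D)$ with $s>d/2$, and $W=\mathcal C(\bar D)$. We have $\ln\cN(\nu,X)\asymp\nu^{-d/s}$ \cite{BS,ET}. Theorem~\ref{thm:sharp}(b) gives \eqref{eq:rate} with $\Gamma(\nu)=\nu^{-d/s}$.

\paragraph{Hilbert--Schmidt operators}
Let $U$ and $W$ be Hilbert spaces, let $\dom\psi=\ball_U$, and let $B$ have singular values $\sigma_n$. With $\ln_+\coloneqq\max\{\ln,0\}$, comparing volumes in the leading singular directions gives
\[
\sum_n\ln_+(\sigma_n/\nu)\leq\ln\cN(\nu,X)\leq\sum_n\ln_+(6\sigma_n/\nu).
\]
Theorem~\ref{thm:sharp}(a) yields $\Gamma(\nu)=\ln^2(1/\nu)$ in Example~\ref{ex:diagonal}. In the operator learning problem of \cite{GM}, $B(T)=ATA$ has singular values $|a_ia_j|$, where the $a_j$ are the eigenvalues of $A$. For $a_j=\mathrm e^{-j}$, we obtain $\Gamma(\nu)=\ln^3(1/\nu)$, although only about $\ln^2(1/\nu)$ singular values exceed $\nu$.

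\paragraph{Kantorovich potentials}
Take the ground space $[0,1]^d$ with the maximum metric. Then $X$ is a ball of pairs of Lipschitz functions, viewed in $\mathcal C([0,1]^d)^2$, and $\ln\cN(\nu,X)\asymp\nu^{-d}$ \cite{KT}. Theorem~\ref{thm:sharp} does not apply, but we can estimate $\cM$ directly. Choose $n\asymp\nu^{-d}$ disjointly supported tent functions $g_i$ with peaks $g_i(t_i)=3\nu$, such that $w_\omega\coloneqq(\sum_i\omega_ig_i,0)\in X$ for all $\omega\in\{\pm1\}^n$. By the Gilbert--Varshamov bound, there are at least $\mathrm e^{n/8}$ sign vectors with mutual Hamming distances at least $n/4$. For two such vectors, the functional $\ell_\omega(f_1,f_2)\coloneqq n^{-1}\sum_i\omega_if_1(t_i)$, which has norm one, satisfies $\ell_\omega(w_\omega-w_{\omega'})\geq3\nu/2$. Hence $\ln\cM(\nu,X)\geq n/8$, and Theorem~\ref{thm:main} gives $\Gamma(\nu)=\nu^{-d}$.

\paragraph{Controls of bounded variation}
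Here $X$ consists of the functions in $W=L^2(0,T)^m$ with prescribed bounds on their values and variation, and $\ln\cN(\nu,X)\asymp\nu^{-1}$ \cite{BS}. Theorem~\ref{thm:sharp}(a) gives $\Gamma(\nu)=\nu^{-1}$.

\paragraph{Distributed elliptic control}
Here $\dom\psi=\{u\in L^2(D)\mid\mathfrak l\leq u\leq\mathfrak u\}$ with constants $\mathfrak l<\mathfrak u$, and $W=H^{-1}(D)$. The domain lies between a ball of $L^\infty(D)$ and a ball of $L^2(D)$, so $\ln\cN(\nu,X)\asymp\nu^{-d}$ \cite{ET}. Theorem~\ref{thm:sharp}(a) gives $\Gamma(\nu)=\nu^{-d}$, as stated in Example~\ref{ex:control}.

\appendix
\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:duality}]
By rescaling $B$, we may take $\nu=2$. Write $S\coloneqq B(\ball_U)$ and $S'\coloneqq B^*(\ball_{W^*})$. Both sets are compact and convex. Let $K_k$ be the least number of closed balls of radius $2^k$, with centers in $W$, that cover $S$. Choose a maximal family $u_1,\dots,u_{n_k}\in\ball_U$ with
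\[
B(u_i-u_j)\notin\tfrac14S+2^k\ball_W\qquad\text{for }i\neq j.
\]
Then $n_k$ translates of $\frac14S+2^k\ball_W$ cover $S$, and so $K_{k+1}\leq n_kK_{k+2}$.

Since $U$ is reflexive, the function $u\mapsto\|Bu_i-Bu\|+2^k\chi(u)$ has a minimizer $\tilde u_i$. Comparison with $u=u_i$ shows that $\|\tilde u_i\|\leq1$ and $\|Bu_i-B\tilde u_i\|\leq2^{k-1}$. Consequently, $\|\tilde u_i-\tilde u_j\|>1/4$ for $i\neq j$. The optimality condition provides $\zeta_i\in\partial\chi(\tilde u_i)$ with $2^k\zeta_i\in S'$, and $\|\zeta_i\|\leq1$. Adding two instances of \eqref{eq:UC} yields
\[
\|\zeta_i-\zeta_j\|\geq2\kappa\|\tilde u_i-\tilde u_j\|^{q-1}>2^{1-Q}.
\]
The points $2^k\zeta_i$ thus have mutual distances in $(2^{k+1-Q},2^{k+1}]$. By Lemma~\ref{lem:local}(a),(b), $\ln n_k\leq QH_{k+1-Q}(S')$. We sum over $k\geq Q+7$, note that $K_k=1$ for large $k$, and apply Lemma~\ref{lem:local}(d):
\[
\ln\cN(2^{Q+9},S)\leq\ln K_{Q+8}\leq Q\sum_{k\geq8}H_k(S')\leq8Q\ln\cN(2,S').\qedhere
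\]
\end{proof}

\end{document}
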